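# Observability Blocking Through a Zero-Order Hold: Sharp Actuation Bounds for Generically Weighted Integrator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of actuation nodes needed to block observability in an $N$-th order integrator network is determined for controls applied through a zero-order hold. Continuous-time designs need only two more actuation nodes than the size of a separating cutset, for any $N$. We show that the hold removes both the benefit of the cutset and the independence of $N$. Consider a strongly connected network with $N\ge2$, at least three nodes and generic weights, in which an adversary samples $m$ unactuated nodes $r$ times per hold interval. Two bounds hold for all hold periods $h$ outside a discrete set, including all sufficiently short periods. With fewer than $rNm$ actuation nodes, no controller hides anything except a constant position offset. Static state feedback can hide a nonconstant trajectory and preserve all eigenvalues if and only if there are at least $rNm+1$ actuation nodes. Finally, take $r=1$ and a chain that is measured at one end and actuated at $q$ consecutive nodes an even distance $d$ away. For $2\le q\le Nm$, the least possible leakage of a nonzero mode has exact order $h^{d+2q-2}$.

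## I. Introduction

An adversary who measures a few nodes of a dynamical network can often reconstruct the state of the whole network. Observability-blocking controls prevent this by making a closed-loop mode invisible at the compromised nodes. Al Maruf and Roy [1] designed such controls for synchronization networks. Tran and Al Maruf [2] treated double-integrator networks (DIN) and $N$-th order integrator networks, and obtained two savings in actuation. First, $m+2$ actuation nodes suffice against $m$ measurement nodes, although these nodes supply $Nm$ signals. Second, $m$ can be replaced by the size of a cutset $\mathcal V_{cut}$ between the actuation and measurement nodes. Their designs preserve every eigenvalue, and use one node fewer when the eigenvalues are real. Later work covers power networks [3] and output-feedback and observer-based designs [4]. A related problem, in which measurements are withheld, is studied in [5].

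The designs in [1]–[4] vary the input continuously in time. Vehicle networks, a main application of integrator models, are usually controlled by computers that hold the input constant between updates. This study asks how much of the two savings in [2] can be kept by *any* such controller.

Sampling is known to affect problems of this kind. Grizzle and Shor [6] showed that it can destroy disturbance decouplability. Naghnaeian, Hirzallah and Voulgaris [7] used sufficiently fast output sampling to remove the unstable zeros that permit stealthy attacks. Kim et al. [8] constructed stealthy inputs when input updates outnumber output samples. Zamani, Bottegal and Anderson [9] showed that tall multirate systems with unstructured generic matrices have no finite nonzero zeros. These results do not give the actuation threshold of a network. A network has only $N$ parameters per edge, and its transfer matrix has rank at most $|\mathcal V_{cut}|$ for every choice of them. It is therefore far from generic in the sense of [9].

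Our results assume $N\ge2$, a strongly connected graph with at least three nodes, generic weights, and disjoint actuation and measurement sets. The hold period $h$ must lie outside a discrete exceptional set. The adversary takes $r$ equally spaced samples per hold interval, starting at the update. The contributions are the following:

1) With $q<rNm$ actuation nodes, the samples determine the trajectory of the entire network up to a constant position offset. This holds for every controller, even one that is nonlinear, time-varying or unknown to the adversary. The bound on $q$ is sharp.

2) Eigenvalue-preserving static state feedback can hide a nonconstant trajectory if and only if $q\ge rNm+1$. The threshold does not depend on the graph or on where the nodes are placed. Behind a single-node cutset, it replaces the continuous-time count of at most three.

3) For $r=1$ and a chain measured at one end, with $q$ consecutive actuation nodes at even distance $d$, we find how nearly a mode can be hidden below the threshold. The least leakage has order $h^{d+2q-2}$ for $2\le q\le Nm$.

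Section II formulates the problem, and Section III contains the results and proofs. Section IV gives examples and Section V concludes. The design that attains the threshold is listed in the Appendix.

## II. Problem Formulation

We use the network model of [2], with $n\ge3$ nodes and order $N\ge2$. The position $s_i$ of node $i$ obeys

$$s_i^{(N)}=-\sum_{k=0}^{N-1}\ \sum_{j:(j,i)\in\mathcal E}w_{ji}^{(k)}\big(s_i^{(k)}-s_j^{(k)}\big)+u_i .$$

The graph $\mathcal G(\mathcal V,\mathcal E)$ is simple. It is either directed and strongly connected, or undirected and connected with symmetric weights. In both cases each edge $e$ carries $N$ positive weights $w_e^{(0)},\dots,w_e^{(N-1)}$. We call the weights *generic* if they are algebraically independent over $\mathbb Q$. Weights drawn from a probability density are generic with probability one.

There are $q\ge1$ actuation nodes and $m\ge1$ measurement nodes, and the two sets are disjoint. Let $L_k$ be the Laplacian for the weights $w_e^{(k)}$. With $x=(s,\dot s,\dots,s^{(N-1)})$, the model is $\dot x=Ax+Bu$, $y=Cx$, where

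$$A=\begin{bmatrix}0&I&&\\&\ddots&\ddots&\\&&0&I\\-L_0&-L_1&\cdots&-L_{N-1}\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \vdots\\0\\ \hat B\end{bmatrix},\qquad C=I_N\otimes\hat C .$$

Here $\hat B$ and $\hat C$ select the actuation and measurement nodes. We write $M=Nm$ and $K=N(n-1)$. Since $q\le n-1$ and $n\ge3$,

$$K\ge 2q,\qquad K\ge q+2. \tag{1}$$

The operator applies $u(t)=u[k]$ for $kh\le t<(k+1)h$. The adversary records $y(j\tau)$ for $j=0,1,2,\dots$, where $\tau=h/r$ and $r\ge1$ is an integer. The case $r=1$ is the usual discretization. Put

$$\Psi(t)=\int_0^te^{At'}dt',\qquad \Phi=e^{Ah},\qquad \Gamma=\Psi(h)B .$$

A real static feedback $u[k]=Fx(kh)$ is *eigenvalue-preserving* if $\Phi+\Gamma F$ and $\Phi$ have the same characteristic polynomial.

A trajectory is *silent* if all its samples $y(j\tau)$ vanish. A nonconstant silent trajectory is called a *hidden motion*. Constant trajectories are set apart because the hold has no effect on them. They have zero velocities, and a nonzero silent one is a permanent disagreement between the nodes. A controller that maintains consensus can therefore block observability only through a hidden motion.

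A statement holds for *typical* $h$ if, with the network and $r$ fixed, it fails for only finitely many $h$ in each interval $(0,H]$. In particular, it holds for all sufficiently small $h$. Our objective is to find the least $q$ that permits a hidden motion, for generic weights and typical $h$.

## III. Main Results

We first show that the modes of a generically weighted network are in general position, whatever cutsets the graph has. We then derive the bound for arbitrary controllers and the threshold for eigenvalue-preserving feedback. Last, we quantify the leakage across a cutset. Vector spaces are complex unless stated otherwise.

### A. Eigenstructure of a Generically Weighted Network

Let $X_0=\{(a_0\mathbf 1,\dots,a_{N-1}\mathbf 1)\}$ be the space of consensus states. It is $A$-invariant, and $A^N$ vanishes on it. We also need the equilibria and three spaces derived from them:

$$Q=\{(x,u):Ax+Bu=0\},\qquad Q_0=\{(x,u)\in Q:Cx=0\},$$
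$$Y_0=\{Cx:(x,u)\in Q\},\qquad U_0=\{u:(x,u)\in Q_0\}.$$

For a simple nonzero eigenvalue $\lambda_i$ of $A$, take right and left eigenvectors with $\ell_i^Tv_i=1$, and put

$$c_i=Cv_i,\qquad b_i=B^T\ell_i/\lambda_i .$$

A family in a space of dimension $a$ is in *general position* if every subfamily with at most $a$ members is linearly independent.

**Lemma 1:** *Assume generic weights. Then:*

*1) The generalized null space of $A$ is $X_0$. The other eigenvalues $\lambda_1,\dots,\lambda_K$ are simple and linearly independent over $\mathbb Q$.*

*2) Each of the following families is in general position: the vectors $c_i$ in $\mathbb C^M$, their images in $\mathbb C^M/Y_0$, the functionals $b_i^T$ on $\mathbb C^q$, and their restrictions to $U_0$.*

*3) $[A\ \ B]$ has full row rank, $\ker A\cap\ker C=0$, and $\dim U_0+\dim Y_0=q$.*

The proof borrows two classical ideas. A function with simple critical points and distinct critical values has symmetric monodromy group [10, Sec. 4.4], and symmetric monodromy forces general position [11, Ch. III].

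**Proof:**

Put $W_e=\sum_kw_e^{(k)}\sigma^k$ and $\mu=\sigma^N$, and let $L(W)$ be the Laplacian with weights $W_e$. Then

$$D:=\det(\sigma I-A)=\det(\mu I+L(W))=\sigma^Np(\sigma),$$

where $p$ is monic of degree $K$. For any positive weights, zero is a simple eigenvalue of $L_0$, so $p(0)\ne0$. Hence $X_0$ is the generalized null space.

*Irreducibility.* Regard the weights as indeterminates. Replacing each $w_e^{(0)}$ by $W_e$ is an invertible polynomial change of variables, after which $p\in\mathbb Q[\sigma,W]$. Each edge contributes a rank-one term to $L(W)$ and appears in its trace. Thus $p$ has degree exactly one in each $W_e$.

Suppose that $p$ is a product of two nonconstant factors, and color each edge by the factor containing its variable. A factor with no edge variable would divide $p|_{W=0}=\sigma^K$, contradicting $p(0)\neq0$. So both colors occur. For two edges $e,f$, write

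$$D=D_0+D_eW_e+D_fW_f+D_{ef}W_eW_f .$$

If their colors differ, then $D_0D_{ef}=D_eD_f$ identically. This identity fails in each of the following cases, where the variables of all edges not mentioned are set to zero.

- For two adjacent undirected edges, $D=\mu^{n-2}\big(\mu^2+2\mu(W_e+W_f)+3W_eW_f\big)$.
- For two directed edges entering the same node, $D=\mu^{n-1}(\mu+W_e+W_f)$.
- For two edges of a directed cycle of length $l$, $D=\mu^{n-l}\big(\alpha(\mu+W_e)(\mu+W_f)-\beta W_eW_f\big)$. Here $\alpha=\prod(\mu+W_{e'})$ and $\beta=\prod W_{e'}$ over the other edges of the cycle.

In the undirected case, connectivity now forces a single color. In the directed case, give each node the color of its incoming edges. Every edge lies on a directed cycle, so its two ends have the same color, and again only one color occurs. This contradiction and Gauss's lemma show that $p$ is irreducible over the field $\mathbb F$ generated by the weights. In particular, its roots are distinct.

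*Galois group.* Fix an edge $e$ and write $p=p_0+W_ep_1$, where $p_0$ and $p_1$ do not involve the weights of $e$. We have $p_1\ne0$ and $\deg p_1<K$, so irreducibility makes $p_0$ and $p_1$ coprime. The roots of $p$ are the solutions of $\varphi(\sigma)=-w_e^{(0)}$, where

$$\varphi(\sigma)=\frac{p_0(\sigma)}{p_1(\sigma)}+\sum_{k=1}^{N-1}w_e^{(k)}\sigma^k .$$

This rational function has degree $K$, and $\varphi(\infty)=\infty$.

Since $N\ge2$, the derivation $\partial=\partial/\partial w_e^{(1)}$ is defined on $\mathbb F$, and it extends to the algebraic closure. Suppose $\varphi'(\sigma_0)=0$. Applying $\partial$ gives $1+\varphi''(\sigma_0)\,\partial\sigma_0=0$, so the critical point is simple. Also $\partial(\varphi(\sigma_0))=\sigma_0$, so distinct critical points have distinct critical values.

The loops around the finite critical values therefore act as transpositions. They generate the monodromy group of $\varphi$, which is transitive and hence is the symmetric group $S_K$. Since $w_e^{(0)}$ is transcendental over the other weights, this group embeds in the Galois group of $p$ over $\mathbb F$. That Galois group is thus $S_K$.

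Suppose $\sum a_i\lambda_i=0$ with rational $a_i$. Applying a transposition and subtracting gives $(a_i-a_j)(\lambda_i-\lambda_j)=0$, so all $a_i$ are equal. They vanish because $\sum\lambda_i=-\operatorname{tr}L_{N-1}\ne0$. This proves part 1.

*General position.* Choose $v_1,\ell_1$ over $\mathbb F(\lambda_1)$ and let $v_i,\ell_i$ be their Galois conjugates. The spaces $Y_0$ and $U_0$ are defined over $\mathbb F$. Hence, in each of the four families, the rank of a subfamily depends only on its size. It remains to show that the $b_i$ span $\mathbb C^q$ and the $c_i$ span $\mathbb C^M$.

If $b_i^Tu=0$ for all $i$, then $Bu\in X_0$. Some node is unactuated, so $u=0$.

The span of the $c_i$ is the range of $CA^N$. Its minors are polynomials in the weights with integer coefficients, so it suffices to prove full row rank when all weights equal one. Let $\pi$ be a positive left null vector of the common Laplacian. The left kernel of $A^N$ then consists of the vectors $(a_0\pi,\dots,a_{N-1}\pi)$. No nonzero vector of this form is supported on the measurement nodes, since some node is unmeasured. This proves part 2.

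Finally, $\ker A$ is spanned by $(\mathbf 1,0,\dots,0)$, which is not in $\ker C$. The left kernel of $A$ is spanned by a vector whose last block is a positive left null vector of $L_0$, so $[A\ \ B]$ has full row rank. Thus $\dim Q=q$, and the projection $Q_0\to U_0$ is bijective. Part 3 follows. $\square$

Irreducibility also clarifies the comparison with continuous time. Let $\mathcal V_2$ be the unactuated part of the network beyond a cutset. The cutset design of [2, Lemmas 2 and 4] requires that the selected eigenvalue not be a root of the principal minor of $\sigma^NI+L(W)$ on $\mathcal V_2$. For $q\ge2$, this minor has degree $N|\mathcal V_2|<K$. With generic weights, every nonzero eigenvalue therefore meets the requirement.

### B. A Lower Bound for Arbitrary Controllers

Our approach is to treat the numbers $e^{\lambda_i\tau}$ as independent variables $\theta_i$. Call a set of points $(\tau,\theta)\in\mathbb C^{1+K}$ *thin* if some nonzero polynomial vanishes on it. Substitute $\theta_i=e^{\lambda_i\tau}$ in that polynomial. By Lemma 1, distinct monomials in $\theta$ give distinct exponents, so the result is a nonzero entire function of $\tau$. Consequently,

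$$(\tau,e^{\lambda_1\tau},\dots,e^{\lambda_K\tau})\ \text{ avoids any given thin set for typical } h. \tag{2}$$

For example, the numbers $1,e^{\lambda_1h},\dots,e^{\lambda_Kh}$ are distinct for typical $h$, and then $\Psi(h)$ is invertible. We assume this from now on.

The next lemma bounds the set of $\theta$ at which a sum of rank-one terms loses rank. We write $(a)_+=\max(a,0)$.

**Lemma 2:** *Let $U$ and $V$ be finite-dimensional spaces with $\dim U=a$, let $I$ be a finite set, and let $E$ be any bilinear form on $V\times U$. Consider*

$$G_\theta(\eta,u)=E(\eta,u)+\sum_{i\in I}f_i(\theta_i;\eta)\,\beta_i(u).$$

*Here each $f_i(\cdot\,;\eta)$ is a rational function that depends linearly on $\eta$, and each $\theta_i$ ranges over the complement of a fixed finite set containing all poles. Let $\kappa\in\{1,2\}$, and assume that:*

*1) the linear functionals $\beta_i$ on $U$ are in general position;*

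*2) each $f_i(\cdot\,;\eta)$ is either nonconstant or identically zero;*

*3) for every $S\subseteq I$, the space $V_S=\{\eta:f_i(\cdot\,;\eta)\equiv0\text{ for all }i\in S\}$ has dimension at most $(\dim V-|S|)_+$;*

*4) $\dim V\ge a+\kappa-1$ and $|I|\ge a+2\kappa-2$.*

*Then the set of $\theta$ for which $G_\theta(\cdot,u)=0$ has a solution $u\ne0$ has codimension at least $\kappa$.*

**Proof:**

The set is empty if $a=0$, so let $a\ge1$. Replace $V$ by a generic subspace of dimension $a+\kappa-1$. This preserves condition 3 and can only enlarge the set.

Suppose the set has an irreducible component $H$ of codimension at most $\kappa-1$. On a dense Zariski-open part of $H$, the variety is smooth and $G_\theta$ has constant rank. Near any point $\theta$ of this part, choose a nonzero holomorphic right kernel vector $u$ along $H$.

Differentiate $G_\theta(\cdot,u)=0$ along $H$. For each $\eta$ in the left kernel of $G_\theta$, it follows that the covector

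$$\big(f_i'(\theta_i;\eta)\,\beta_i(u)\big)_{i\in I}$$

annihilates the tangent space of $H$. The covectors with this property form a space of dimension at most $\kappa-1$, whereas the left kernel has dimension at least $\kappa$. Hence some $\eta\ne0$ satisfies

$$G_\theta(\eta,\cdot)=0,\qquad f_i'(\theta_i;\eta)=0\quad(i\notin J), \tag{3}$$

where $J=\{i:\beta_i(u)=0\}$. By condition 1, $|J|<a$ and the $\beta_i$ with $i\in J$ are independent.

Fix such a set $J$ and a set $S\subseteq I$. We count the pairs $(\theta,[\eta])$ that satisfy (3) and have $f_i(\cdot\,;\eta)\equiv0$ exactly for $i\in S$. The projective point $[\eta]$ ranges over a set of dimension at most $\dim V-|S|-1$.

Once $\eta$ is fixed, the derivative equations leave finitely many values for each $\theta_i$ with $i\notin J\cup S$. For each choice of these, the first equation in (3) determines $f_i(\theta_i;\eta)$ for all $i\in J$. This leaves finitely many values for each $\theta_i$ with $i\in J\setminus S$. Only the $|S|$ coordinates in $S$ remain free.

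The pairs thus form a constructible set of dimension at most $\dim V-1=a+\kappa-2$. Finitely many such sets project onto a dense part of $H$. Therefore $|I|-\kappa+1\le a+\kappa-2$, contradicting condition 4. $\square$

Now consider one hold interval with initial state $x$ and input $u$, and suppose that $Cx(j\tau)=0$ for $0\le j<r$. We call $(x,u)$ a *silent $z$-mode* if $(x,u)\ne0$ and $x(h)=zx$. We call it a *silent ramp* if $x(h)-x=\bar x$ for some nonzero $(\bar x,\delta)\in Q_0$.

**Lemma 3:** *For generic weights and typical $h$:*

*1) If $q\le rM$, there is no silent $z$-mode with $z\in\{e^{\lambda_1h},\dots,e^{\lambda_Kh}\}$.*

*2) If $q<rM$, there is no silent $z$-mode with $z\ne1$.*

*3) If $q\le rM$, there is no silent ramp.*

**Proof:**

Let $\Pi$ be the spectral projector onto $X_0$. Define

$$\xi_i=\ell_i^Tx+b_i^Tu,\qquad x^\circ=x-\sum_i\xi_iv_i,\qquad g=\Pi(Ax+Bu).$$

Then $Ax+Bu=g+\sum_i\lambda_i\xi_iv_i$. Since $x(t)=x+\Psi(t)(Ax+Bu)$ on the hold interval,

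$$x(t)=x^\circ+\Psi(t)g+\sum_ie^{\lambda_it}\xi_iv_i,\qquad Ax^\circ+Bu=g. \tag{4}$$

On $X_0$, both $e^{At}$ and $\Psi(t)$ are polynomial in $t$.

Take a silent $z$-mode with $z\ne1$, and put $\delta=(z-1)u$. We have

$$(zI-\Phi)\Pi x^\circ=\Psi(h)\Pi Bu,\qquad \ell_i^Tx^\circ=-b_i^Tu .$$

So $x^\circ$ and $g$ are linear in $\delta$, with coefficients polynomial in $\tau$ and $1/(z-1)$. With $\theta_i=e^{\lambda_i\tau}$, the pair $(\xi,\delta)$ is then a nonzero solution of

$$(z-\theta_i^r)\xi_i=b_i^T\delta\quad(1\le i\le K),\qquad \sum_i\theta_i^jc_i\xi_i+E_j\delta=0\quad(0\le j<r). \tag{5}$$

The matrices $E_j$ are polynomial in $\tau$ and $1/(z-1)$, and do not involve $\theta$.

Now fix any complex $\tau$ and any $z\neq1$. Let $\mathcal D(\tau,z)$ be the algebraic set of $\theta\in\mathbb C^K$ for which (5) has a nonzero solution. For $\eta=(\eta_0,\dots,\eta_{r-1})\in\mathbb C^{rM}$, put

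$$f_i(\theta_i;\eta)=\frac{\sum_j\theta_i^j\,\eta_j^Tc_i}{z-\theta_i^r},\qquad \beta_i(\delta)=b_i^T\delta,\qquad E(\eta,\delta)=\sum_j\eta_j^TE_j\delta . \tag{6}$$

The function $f_i$ is strictly proper. It is therefore nonconstant unless $\eta_j^Tc_i=0$ for all $j$, in which case it is zero.

*Part 1.* We claim that $\mathcal D(\tau,z)$ contains no hyperplane $\theta_p=\omega$ with $\omega^r=z$. Consider a point of this hyperplane with $\theta_i^r\ne z$ for all $i\ne p$. A nonzero solution of (5) has $\delta\in U:=\ker b_p^T$. Also $\delta\ne0$, since otherwise only $\xi_p$ could be nonzero, and $c_p\xi_p=0$ rules this out.

Eliminate $\xi_p$ by pairing the output equations with

$$V=\Big\{\eta:\sum_j\omega^j\eta_j^Tc_p=0\Big\}.$$

This gives $G_\theta(\cdot,\delta)=0$ on $V$, with $I=\{1,\dots,K\}\setminus\{p\}$. Here $\dim V=rM-1\ge q-1=\dim U$. By Lemma 1, the $\beta_i$ with $i\in I$ are in general position on $U$. Also $\dim V_S=rM-1-r|S|$ for $|S|<M$, and $V_S=0$ otherwise. Lemma 2 with $\kappa=1$ proves the claim.

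It follows that the constructible set $\{(\tau,\theta):\theta_p^r\ne1,\ \theta\in\mathcal D(\tau,\theta_p^r)\}$ has dimension at most $K$. It is therefore thin, and (2) gives part 1.

*Part 2.* Away from the hyperplanes $\theta_i^r=z$, eliminate all the $\xi_i$. Apply Lemma 2 with $U=\mathbb C^q$, $V=\mathbb C^{rM}$ and $\kappa=2$. Here $\dim V_S=r(M-|S|)_+$, and condition 4 follows from $q<rM$ and (1).

Together with the claim in part 1, this gives $\dim\mathcal D(\tau,z)\le K-2$ for every $\tau$ and every $z\ne1$. The set of all triples $(\tau,z,\theta)$ with $\theta\in\mathcal D(\tau,z)$ thus has dimension at most $K$. Its projection to $(\tau,\theta)$ is thin, and (2) applies.

*Part 3.* For a silent ramp, Lemma 1 shows that $\delta\in U_0$ is nonzero and determines $\bar x$ linearly. From (4) and $\ell_i^T\bar x=-b_i^T\delta$, we get

$$(1-\theta_i^r)\xi_i=b_i^T\delta,\qquad \Psi(h)g=\Pi\bar x .$$

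Hence $g$ is linear in $\delta$, with coefficients polynomial in $\tau$ and $1/\tau$. Fix a right inverse of $[A\ \ B]$. By (4), the pair $(x^\circ,u)$ is the image of $g$ under this inverse plus an element of $Q$. The sample equations become

$$\sum_i\theta_i^jc_i\xi_i+E_j\delta+y_0=0\qquad(0\le j<r).$$

Here $y_0\in Y_0$ does not depend on $j$, and the new maps $E_j$ are polynomial in $\tau$ and $1/\tau$.

Use (6) with $z=1$, $U=U_0$, and $V=\{\eta:\sum_j\eta_j\text{ annihilates }Y_0\}$. This eliminates $y_0$, and Lemma 1 gives $\dim V=rM-\dim Y_0\ge\dim U_0$. In the coordinates $(\sum_j\eta_j,\eta_1,\dots,\eta_{r-1})$, general position gives

$$\dim V_S=(M-\dim Y_0-|S|)_++(r-1)(M-|S|)_+\le(\dim V-|S|)_+ .$$

Lemma 2 with $\kappa=1$ applies for each $\tau\ne0$. The points $(\tau,\theta)$ that admit a solution with $\delta\neq0$ therefore form a thin set, and (2) completes the proof. $\square$

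We can now state the lower bound. It places no restriction on how the inputs $u[k]$ are generated.

**Theorem 1:** *Consider the model of Section II with generic weights and typical $h$. If $q<rNm$, every silent trajectory is constant. If $q\ge rNm$, every state in $\ker C$ starts a silent trajectory, and so a hidden motion exists.*

**Proof:**

Let $q<rM$. Let $\mathcal P$ be the space of initial pairs $(x(0),u[0])$ of complex silent trajectories, and let $\mathcal X$ be the space of their initial states. A silent trajectory shifted by $h$ is silent, so $(x,u)\mapsto\Phi x+\Gamma u$ maps $\mathcal P$ into $\mathcal X$. This map is injective, because there is no silent $0$-mode.

Hence $\dim\mathcal P=\dim\mathcal X$, and the projection $\mathcal P\to\mathcal X$ is bijective. Every silent trajectory thus satisfies $u[k]=Rx(kh)$ for one linear map $R$ on $\mathcal X$.

Let $T=\Phi+\Gamma R$ on $\mathcal X$. By part 2 of Lemma 3, $T$ has no eigenvalue other than $1$. Moreover,

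$$(T-I)x=\Psi(h)(Ax+BRx),$$

so every fixed vector $x$ of $T$ has $(x,Rx)\in Q_0$. If $T\ne I$, there is an $x$ for which $(T-I)x$ is nonzero and fixed by $T$. Then $(x,Rx)$ is a silent ramp, contradicting part 3 of Lemma 3. So $T=I$, and all silent trajectories are equilibria.

For the converse, use only $rM$ of the actuation nodes. The input contributes to the samples at times $\tau,\dots,r\tau$ through

$$C\Psi(j\tau)Bu=\sum_i\theta_i^jc_ib_i^Tu+E_ju\qquad(1\le j\le r),$$

with $E_j$ polynomial in $\tau$. Apply Lemma 2 with $U=V=\mathbb C^{rM}$, $f_i=\sum_{j=1}^r\theta_i^j\eta_j^Tc_i$ and $\kappa=1$. By (2), this square system is invertible for typical $h$. From any state, the input can therefore set the next $r$ samples to zero. Starting in $\ker C$ with a nonzero velocity at an actuation node gives a hidden motion. $\square$

We make the following remarks on Theorem 1:

1) For $q<rNm$, two trajectories with the same samples differ by a constant position offset. An adversary who knows the network model can thus determine every node's velocity and higher derivative states without knowing the controller. If both trajectories reach consensus, they coincide.

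2) The constant offsets cannot be excluded. The proof of [2, Theorem 2] selects the eigenvalue zero, and the equilibrium that it hides stays hidden under the hold.

3) Some assumption on the weights is necessary. Two unmeasured leaves attached to the same node with equal weights carry a hidden motion with no control at all.

4) The bound depends on the shape of the hold. Suppose a continuous-time gain $F$ hides a real mode $\lambda_p$. Then the input $u(t)=e^{\lambda_p(t-kh)}Fx(kh)$ reproduces that hidden trajectory from sampled states.

### C. The Threshold for Eigenvalue-Preserving Feedback

The construction in Theorem 1 gives no control over the closed-loop eigenvalues. We now show that preserving them costs exactly one more actuation node. The design is Algorithm 1 in the Appendix, which adapts the eigenstructure assignment of [1], [12]. The next lemma shows that its gain can always be completed.

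**Lemma 4:** *Assume generic weights and typical $h$. Let $z=e^{\lambda_ph}$, and let $(x,u)\ne0$ satisfy $\Phi x+\Gamma u=zx$, with $(x,u)$ real if $\lambda_p$ is real. Then Steps 3–6 of Algorithm 1 give a real eigenvalue-preserving gain $F$ with $Fx=u$. This gain vanishes on $X_0$ and on all but at most six of the $v_i$.*

**Proof:**

Write $\equiv$ for equality modulo $X_0$, and $^*$ for complex conjugation. In the coordinates $\ell_i^T$, the matrix $[\Gamma\ \ \Phi\Gamma]$ has rows $(\theta_i^r-1)[\,b_i^T\ \ \theta_i^rb_i^T\,]$. By (1), there are at least $2q$ rows. Remove the factors $\theta_i^r-1$ and take the determinant of the first $2q$ rows. The coefficient of $\theta_{q+1}^r\cdots\theta_{2q}^r$ is

$$\det[b_1\cdots b_q]\,\det[b_{q+1}\cdots b_{2q}]\ne0 .$$

By (2), $[\Gamma\ \ \Phi\Gamma]$ is injective modulo $X_0$ for typical $h$.

If $x\equiv0$, then $u=0$, and $x=0$ follows because $z\ne1$. So $x\not\equiv0$.

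If $\lambda_p$ is not real, neither is $z$, since the numbers $e^{\lambda_ih}$ are distinct. Suppose that $x$ and $x^*$ are dependent modulo $X_0$, and scale the pair so that $x\equiv x^*$. Then $(z-z^*)x\equiv\Gamma(u-u^*)$, so $x\equiv\Gamma u'$ with $u'\ne0$. This gives $\Phi\Gamma u'+\Gamma(u-zu')\equiv0$, contradicting injectivity.

The indices in Step 3 therefore exist. The vector $x$, together with $x^*$ in the nonreal case, is independent modulo the space $Z$ of Step 4. So the real gain $F_0$ exists, and $Z'$ is invariant under $\Phi+\Gamma F_0$.

The pair $(\Phi,\Gamma)$ is controllable modulo $X_0$, since its eigenvalues there are distinct and every $\ell_i^T\Gamma$ is nonzero. Hence $(\Phi+\Gamma F_0,\Gamma)$ is controllable modulo $Z'$, and Step 5 can be carried out. The eigenvalues on $Z$, on $Z'/Z$ and on the quotient by $Z'$ together make up the spectrum of $\Phi$. Finally, $|J|\le6$. $\square$

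**Theorem 2:** *Consider the model of Section II with generic weights and typical $h$. An eigenvalue-preserving static state feedback with a hidden motion exists if and only if*

$$q\ge rNm+1 .$$

*In that case, any selected mode $e^{\lambda_ph}$ with $\lambda_p\ne0$ can be hidden, while maintaining the dynamics on $X_0$ and all but at most six of the eigenvectors $v_i$.*

**Proof:**

Let $q\le rM$ and let $F$ be eigenvalue-preserving. The initial states of the silent closed-loop trajectories form an invariant subspace of $\Phi+\Gamma F$. Let $T$ be the restriction to this subspace. Its eigenvalues are among $1,e^{\lambda_1h},\dots,e^{\lambda_Kh}$, and part 1 of Lemma 3 leaves only $1$. As in the proof of Theorem 1, the absence of silent ramps gives $T=I$, and every silent trajectory is constant.

Let $q\ge rM+1$. Step 2 of Algorithm 1 imposes $Nn+rM$ homogeneous equations on $Nn+q$ unknowns, so it has a nonzero solution $(x,u)$. Lemma 4 supplies the gain. The closed-loop trajectory from $x$ is silent and satisfies $x(kh)=z^kx$, with $x\ne0$ and $z\ne1$. Its real or imaginary part is a hidden motion. $\square$

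If the open loop reaches consensus, so does this closed loop. The gain vanishes on $X_0$, and the eigenvalues modulo $X_0$ are unchanged.

### D. Leakage Across a Cutset

Below the threshold, a nonzero mode cannot be hidden exactly, but it may be made faint. For $r=1$, define the least leakage of the mode $\lambda_p\ne0$ as

$$\varepsilon_p(h)=\min\left\{\frac{\|Cx\|}{\|x\|}:\ x\ne0,\ \ \Phi x+\Gamma u=e^{\lambda_ph}x\ \text{ for some }u\right\}.$$

No gain has an eigenvector for $e^{\lambda_ph}$ with a smaller ratio. By Lemma 4, an eigenvalue-preserving gain attains the minimum for typical $h$. We compute its order for a chain, the usual model of a vehicle platoon, in which a single node is a cutset. The proof uses the sum over aliased frequencies familiar from the study of sampling zeros [13].

**Theorem 3:** *Let $\mathcal G$ be the undirected path on $1,\dots,n$ with generic weights, and let $r=1$. Let the measurement nodes be $1,\dots,m$ and the actuation nodes be $m+d,\dots,m+d+q-1$. Assume that $d\ge2$ is even and $2\le q\le Nm$. Then, for every nonzero eigenvalue $\lambda_p$,*

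$$\varepsilon_p(h)=\Theta\big(h^{\,d+2q-2}\big)\qquad\text{as }h\to0 .$$

*The implied constants depend on the network and on $p$.*

**Proof:**

Write $\lambda=\lambda_p$, $P(\sigma)=\sigma^NI+\sum_k\sigma^kL_k$, and $\chi=\det P$.

*Factoring the transfer matrix.* Let $W_l=-P_{l,l+1}$, which has degree $N-1$. Let $\Delta_i$ and $\Delta'_j$ be the principal minors of $P$ on the nodes before $i$ and after $j$, respectively. The inverse of a tridiagonal matrix satisfies

$$(P^{-1})_{ij}=\Delta_i\,W_i\cdots W_{j-1}\,\Delta'_j/\chi\qquad(i\le j).$$

Split this product at the nodes $m$ and $m+d$. This gives

$$G(\sigma):=C(\sigma I-A)^{-1}B=\frac{\rho(\sigma)}{\chi(\sigma)}\,\tilde c(\sigma)\,\tilde b(\sigma)^T,\qquad \rho=W_m\cdots W_{m+d-1}. \tag{7}$$

The $M$ entries of $\tilde c$ are $\sigma^k\Delta_iW_i\cdots W_{m-1}$ for $i\le m$ and $k<N$. They have degree at most $M-1$. For $0\le\beta<q$, the entry $\tilde b_\beta=W_{m+d}\cdots W_{m+d+\beta-1}\Delta'_{m+d+\beta}$ has degree exactly $N(n-m-d)-\beta$.

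Taking residues in (7) shows that $\tilde c(\lambda_i)$ and $\tilde b(\lambda_i)$ are nonzero multiples of $c_i$ and $b_i$. The $c_i$ span $\mathbb C^M$, so the entries of $\tilde c$ form a basis of the polynomials of degree below $M$. After a fixed change of output coordinates, we may take them to be $1,\sigma-\lambda,\dots,(\sigma-\lambda)^{M-1}$.

*Separating the aliases.* Extend a feasible pair $(x,u)$ to a trajectory with $x(t+h)=e^{\lambda h}x(t)$. Put $\sigma_j=\lambda+2\pi\mathrm ij/h$ and $\nu=(1-e^{-\lambda h})u/h$. The Fourier coefficients $x_j$ of the continuous periodic function $e^{-\lambda t}x(t)$ satisfy

$$(\sigma_jI-A)x_j=B\nu/\sigma_j\qquad(j\in\mathbb Z).$$

For small $h$ and $j\ne0$, this gives $\|x_j\|=O(h^2/j^2)\|\nu\|$, and so $x=\sum_jx_j$. The equation for $j=0$ gives $\|\nu\|=O(\|x_0\|)$. Hence $\|x\|=(1+O(h^2))\|x_0\|$.

The equation for $j=0$ has a $q$-dimensional space of solutions $(x_0,\nu)$. The feasible pairs span a space of dimension at least $q$, and $(x,u)\mapsto(x_0,\nu)$ is injective. Every solution therefore occurs.

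These solutions are described as follows. We have $\tilde b(\lambda)^T\nu=0$, and $x_0$ is an arbitrary multiple of $v_p$ plus $\lim_{\sigma\to\lambda}(\sigma I-A)^{-1}B\nu/\lambda$. By (7), $Cx_0=a\,\tilde c(\lambda)$ for a scalar $a$. We use $(a,\nu)$ as coordinates on the solution space, and obtain

$$Cx=a\,\tilde c(\lambda)+\sum_{j\ne0}\frac{G(\sigma_j)}{\sigma_j}\,\nu .$$

Here $\tilde c(\lambda)$ is the first unit vector, and the sum tends to zero with $h$. So $\varepsilon_p(h)$ has the order of the least singular value of the map $H$ formed by the other $M-1$ rows of the sum, restricted to $\tilde b(\lambda)^T\nu=0$.

*Estimating the singular value.* Lemma 1, applied with only the last actuation node, shows that $\tilde b_{q-1}(\lambda)\ne0$. Use this entry to eliminate the last coordinate of $\nu$. This subtracts multiples of $\tilde b_{q-1}$ from the other $\tilde b_\beta$ and leaves their degrees unchanged.

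Index the row with $(\sigma-\lambda)^{M-1-\alpha}$ by $\alpha=0,\dots,M-2$. Then $H_{\alpha\beta}$ is the sum, over the points $\sigma_j$ with $j\neq0$, of a rational function of degree

$$(M-1-\alpha)+(N-1)d+N(n-m-d)-\beta-Nn-1=-(d+2+\alpha+\beta).$$

Its leading coefficient depends only on $\beta$, and we scale the columns to make it one. With $\zeta=h/(2\pi\mathrm i)$,

$$H_{\alpha\beta}=\zeta^{\,d+2+\alpha+\beta}\big(\Lambda_{\alpha\beta}+O(h)\big),\qquad \Lambda_{\alpha\beta}=\sum_{j\ne0}j^{-(d+2+\alpha+\beta)} .$$

Since $q\le M$, the matrix $H$ has a top square block $H_0$ with indices $0,\dots,q-2$. The corresponding block $\Lambda_0$ is positive definite. Indeed, $d$ is even, so for every nonzero real vector $(a_\beta)$,

$$\sum_{\alpha,\beta}\Lambda_{\alpha\beta}a_\alpha a_\beta=\sum_{j\ne0}j^{-(d+2)}\Big(\sum_\beta a_\beta j^{-\beta}\Big)^2>0 .$$

Thus $(H_0^{-1})_{\beta\alpha}=\zeta^{-(d+2+\alpha+\beta)}\big((\Lambda_0^{-1})_{\beta\alpha}+O(h)\big)$. This gives $\|H_0^{-1}\|=O(h^{-(d+2q-2)})$, which proves the lower bound.

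For the upper bound, let $\nu'$ be the last column of $H_0^{-1}$. The last diagonal entry of $\Lambda_0^{-1}$ is positive, so $\|\nu'\|$ has order $h^{-(d+2q-2)}$. The top block of $H\nu'$ is a unit vector, and each later entry is $O(h^{\alpha-q+2})$. Hence $\|H\nu'\|=O(1)$, which completes the proof. $\square$

The proof shows why both savings of [2] are lost. At a single frequency $\lambda$, a node's velocity is $\lambda$ times its position, and a cutset limits the rank of the response. A held input excites all the frequencies $\sigma_j$. Each obeys these two constraints separately, but the adversary samples their sum, which need not obey either.

## IV. Numerical Example

We give three examples, all of which can be checked by hand.

First, take the DIN on the path $1$–$2$–$3$, with node 1 measured and nodes 2 and 3 actuated. Its continuous-time transfer matrix has rank one. Let $a$ and $b$ be the velocity weights of the edges $\{1,2\}$ and $\{2,3\}$. The leading terms of the step responses are

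$$C\Gamma\sim\begin{bmatrix}ah^3/6&abh^4/24\\ ah^2/2&abh^3/6\end{bmatrix},\qquad \det(C\Gamma)=\frac{a^2b}{144}h^6+O(h^7).$$

Sampling thus raises the rank to $Nm=2$.

Second, take the 11-node undirected DIN of [2, Sec. IV]. Its measurement nodes are $\{6,8,9,11\}$, and node 5 is a cutset. In continuous time, actuation at nodes 1 and 10 hides a decaying mode. Here $Nm=8$, but only seven nodes are unmeasured. By Theorem 1, for generic weights and typical $h$, no zero-order-hold controller hides any motion, even if all seven are actuated.

Third, take a generically weighted 13-node DIN chain with $m=3$, $d=4$ and $r=1$. Theorems 2 and 3 give the following orders for the least leakage of any nonzero mode.

| Actuation nodes $q$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\varepsilon_p(h)$ | $h^6$ | $h^8$ | $h^{10}$ | $h^{12}$ | $h^{14}$ | exactly $0$ |

## V. Conclusions

Sharp actuation bounds have been obtained for observability blocking through a zero-order hold. For generic weights and typical periods, hiding a motion takes $rNm$ actuation nodes, and doing so with eigenvalue-preserving static feedback takes $rNm+1$. Neither count is reduced by a cutset. These bounds concern exact unobservability. The chain result shows that the leakage can be very small with far fewer nodes, so a cutset may still help against an adversary with noisy sensors. Open directions include the leakage exponent on general graphs and sampling rates that are not integer multiples of the update rate.

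## Appendix

**Algorithm 1: Observability blocking through a zero-order hold**

1) Select a nonzero eigenvalue $\lambda_p$ of $A$, and put $z=e^{\lambda_ph}$.

2) Find $(x,u)\ne0$, real if $\lambda_p$ is real, such that
$$\Phi x+\Gamma u=zx,\qquad C\big(e^{Aj\tau}x+\Psi(j\tau)Bu\big)=0\quad(0\le j<r).$$

3) If $\lambda_p$ is real, choose an index $i$ with $\ell_i^Tx\ne0$. Otherwise, choose two indices $i$ whose rows $[\,\ell_i^Tx\ \ \ell_i^Tx^*\,]$ are independent. Let $J$ consist of $p$, the chosen indices, and the indices of their conjugate eigenvalues.

4) Put $Z=X_0+\operatorname{span}\{v_i:i\notin J\}$. Choose a real matrix $F_0$ that vanishes on $Z$ and satisfies $F_0x=u$.

5) Put $Z'=Z+\operatorname{span}\{x,x^*\}$. By pole placement, choose a real matrix $F_1$ that vanishes on $Z'$ and gives $\Phi+\Gamma(F_0+F_1)$ the following eigenvalues modulo $Z'$: the numbers $e^{\lambda_ih}$ with $i\in J$ and $\lambda_i\notin\{\lambda_p,\lambda_p^*\}$.

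6) Return $F=F_0+F_1$.
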